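\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\spn}{span}

\title{Order Barriers for Discretizations of the HiPPO-LegS ODE:\\ What Extra States Can Buy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The HiPPO-LegS ODE tracks the first $N$ Legendre coefficients of the history of an input, and its standard discretizations converge with order at most two. We ask how much a better recurrence could gain. For fixed $N$ and uniformly spaced samples, we consider all time-varying linear recurrences with $N+r$ real states whose coefficients do not depend on the total number of steps. For $r=0$, we prove that the second-order rate of the bilinear method cannot be improved, even on polynomial inputs. For $r\ge1$, we prove that the highest integer order on smooth inputs is $r+\Theta(\sqrt r+r/N)$, and we determine the second term within a factor of two. For every $N\ge2$, the highest orders with $r=0,1,2,3$ are exactly $2,4,6,7$. In worst-case error, continuous nonlinear recurrences can exceed our upper bound by at most one order.
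\end{abstract}

\section{Introduction}

State space models read a sequence one sample at a time and summarize the past in a vector of fixed size. Many of those used in deep learning descend from the HiPPO framework \cite{hippo}, in which the summary is a polynomial projection of the input. Its scaled Legendre (LegS) instance is the $N$-dimensional ODE
\begin{equation}\label{eq:legs}
c'(t)=-\frac1tAc(t)+\frac1tBf(t),
\end{equation}
whose solution consists of the first $N$ Legendre coefficients of $f$ on $[0,t]$.

Park, Suh, Hong and Ryu \cite{park} proved that this singular ODE is well-posed and analyzed five of its discretizations by viewing them as quadrature rules. After $n$ steps, all five have error $\cO(1/n)$ on inputs of bounded variation, and the bilinear method has error $\cO(1/n^2)$ on $C^2$ inputs. They also observed that these rates are tight for the methods in question.

This leaves open whether a different recurrence could do better. Quadrature rules of every order exist, but a memory unit has to produce an answer after each sample from a state of fixed size. Keeping $r$ old samples for interpolation gives order $r+2$ at the price of $r$ extra states. Are extra states necessary, and is this the best use of them?

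\paragraph{Contributions.}
Let $p^*(N,r)$ be the highest integer order attained on smooth, uniformly sampled inputs by a linear recurrence with $N+r$ states. Its coefficients may depend arbitrarily on the step index, but not on $n$. We prove the barrier
\[
p^*(N,r)\le r+\min\{a+b:\ a,b\in\mathbb{Z}_{>0},\ ab>r,\ b\le N\}
\]
in Theorem~\ref{thm:barrier}, and construct schemes that come close to it in Theorem~\ref{thm:construction}. The consequences are as follows.
\begin{enumerate}
\item[(i)] No linear recurrence with $N$ states has error $o(1/n^2)$ on all polynomials. The bilinear method therefore has the optimal rate for its size.
\item[(ii)] For $N\ge2$ and $r=0,1,2,3$, the value of $p^*(N,r)$ is $2,4,6,7$.
\item[(iii)] For $N\ge\sqrt{r+1}$, the gain over storing samples is of size $\sqrt r$:
\[
r+\lfloor\sqrt r\rfloor+2\ \le\ p^*(N,r)\ \le\ r+\big\lceil2\sqrt{r+1}\,\big\rceil .
\]
\item[(iv)] For fixed $N$ and $r\to\infty$, we have $p^*(N,r)=(1+1/N)\,r+\cO(1)$.
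\item[(v)] With one order added, the barrier holds for the worst-case error of every continuous nonlinear recurrence with $N+r$ states.
\end{enumerate}
We do not determine $p^*(N,r)$ exactly in general. As in \cite{park}, dimensions are fixed while $n\to\infty$, and arithmetic is exact.

\subsection{Related works}

\paragraph{Discretization of state space models.}
The rates of \cite{park} are the best we know of for \eqref{eq:legs}. Recent polynomial memories use zero-order hold \cite{elastic} or a two-point rule for the input \cite{shippo}. Lower bounds on state size based on Hankel rank are used for long-memory forecasting in \cite{song}. We are not aware of earlier work on the best order that a recurrence of given size can attain for LegS.

\paragraph{Order barriers for multistep methods.}
A zero-stable linear $k$-step method has order at most $k+2$ \cite{dahlquist}. Donelson and Hansen \cite{dh} passed this barrier by applying several formulas cyclically, reaching for example order $6$ with $k=3$. Theirs is the closest earlier construction. For $N=1$, LegS is plain integration, and our two bounds meet at $2(r+1)$, in agreement with that example. Our subject is $N\ge2$, where several integrals compete for the same extra states and this doubling fails. Gaining an order through cancellation of local errors is an established idea \cite{dh,skeel,dg}, and we use it.

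\paragraph{Tools from approximation and control theory.}
Counting zeros on several disjoint intervals is the standard argument for Angelesco systems \cite{ns}. The ratio $1+1/N$ also occurs in simultaneous Gaussian quadrature \cite{borges}, where $N$ integrals share freely placed nodes. Our schemes update a polynomial in the manner of Nordsieck \cite{nordsieck}, and we stabilize them by a form of nullification with time-varying output feedback \cite{aw}. The use of the Borsuk--Ulam theorem against continuous encodings comes from \cite{dhm}.

\section{Problem setting and preliminaries}

In \eqref{eq:legs}, $B_j=\sqrt{2j-1}$, and $A$ is lower triangular with $A_{jj}=j$ and $A_{ij}=B_iB_j$ for $i>j$. Let $L_1,L_2,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, with $\deg L_j=j-1$ and $L_j(1)>0$. For continuous $f$, the unique solution that is continuous at $t=0$ is \cite[Theorem~1 and Corollary~1]{park}
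\begin{equation}\label{eq:solution}
c_j(t)=\frac1t\int_0^tL_j(s/t)f(s)\,ds,\qquad j=1,\dots,N.
\end{equation}
This formula is invariant under rescaling of time, so we take the terminal time to be $1$. A run of $n$ steps receives the samples $f^k=f(k/n)$. We write $\Pi_k$ for the real polynomials of degree at most $k$, and use the Euclidean norm on vectors.

\paragraph{Discretization schemes.}
A \emph{linear scheme with $d$ states} is a recurrence
\begin{equation}\label{eq:scheme}
x^0=0,\qquad x^{k+1}=\bar A_kx^k+\bar B_kf^k,\qquad c^k=\bar C_kx^k+\bar D_kf^k,
\end{equation}
with $x^k\in\R^d$, $c^k\in\R^N$, and coefficients that depend only on $k$. We assume no stability, boundedness or consistency of the coefficients. A recurrence in $\R^d$ of the form
\begin{equation}\label{eq:twosample}
z^0=v_0f^0,\qquad z^{k+1}=M_kz^k+u_kf^k+v_{k+1}f^{k+1},\qquad c^k=\bar C_kz^k
\end{equation}
becomes \eqref{eq:scheme} under the substitution $x^k=z^k-v_kf^k$. Thus forward Euler, backward Euler, bilinear, approximate bilinear and zero-order hold are all linear schemes with $N$ states.

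A \emph{continuous scheme with $d$ states} has a fixed $x^0\in\R^d$ and
\[
x^{k+1}=\mathcal F_k(x^k,f^k),\qquad c^k=\mathcal H_k(x^k,f^k),
\]
with continuous maps $\mathcal F_k,\mathcal H_k$. This class includes gated recurrences and selective state space layers \cite{mamba}.

\paragraph{Order of convergence.}
A linear scheme has \emph{order} $p$ if $\|c^n-c(1)\|=\cO(n^{-p})$ for every $f\in C^\infty[0,1]$. We denote by $p^*(N,r)$ the largest integer that is the order of some linear scheme with $N+r$ states. Lower bounds will be stated for the worst-case error on polynomials,
\[
\varepsilon_n(K)=\sup\big\{\|c^n-c(1)\|:\ f\in\Pi_K,\ \max\nolimits_{[0,1]}|f|\le1\big\}.
\]

\paragraph{Counting zeros.}
We repeatedly use the following classical fact.

\begin{lemma}\label{lem:zeros}
A polynomial $y$ that is orthogonal to $\Pi_{k-1}$ on an interval has at least $k$ distinct zeros in the interior of that interval.
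\end{lemma}
\begin{proof}
Otherwise, let $g\in\Pi_{k-1}$ be the monic polynomial whose roots are the interior sign changes of $y$. Then $gy$ is nonzero and does not change sign, so its integral is nonzero.
\end{proof}

\section{LegS has an order barrier}

In this section, we bound the order of every scheme with $N+r$ states. The idea is to find an input that leaves no trace in the state and then vanishes at the next $a+1$ nodes. An accurate scheme forces this input to have small moments on each of the $a$ intervals between these nodes. Making $b$ moments vanish on each interval takes $ab$ zeros, and $r$ extra states can account for only $r$ of them.

\begin{theorem}[Order barrier]\label{thm:barrier}
Let $N,a,b\ge1$ and $r\ge0$ be integers with $ab>r$ and $b\le N$. Put $p=r+a+b$ and $K=N+r+a+1$. There are $\kappa>0$ and $n_0$, depending only on $N,r,a,b$, such that for every scheme with $N+r$ states and every $n\ge n_0$, the error $\eta=\max_{n\le k\le3n}\varepsilon_k(K)$ satisfies:
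\begin{enumerate}
\item[(a)] $\eta\ge\kappa\,n^{-p-1}$ if the scheme is continuous;
\item[(b)] $\eta\ge\kappa\,n^{-p-1/2}$ if the scheme is linear;
\item[(c)] $\eta\ge\kappa\,n^{-2}$ if the scheme is linear, $r=0$ and $a=b=1$.
\end{enumerate}
In particular, $p^*(N,r)\le r+a+b$.
\end{theorem}

\begin{proof}
Assume $\eta<\infty$. Put $h=1/n$, $t_k=kh$ and $\delta=\eta/h^p$. For polynomials, let $\|\cdot\|$ be the maximum norm on $[0,3]$. All constants below depend only on $N,r,a,b$, and $n$ is large in terms of these numbers.

\emph{Step 1: quadrature errors.}
Feed the samples $f(t_0),\dots,f(t_{3n})$ of some $f\in\Pi_K$ to the scheme. The first $k$ steps form a $k$-step run on the input $s\mapsto f(t_ks)$, whose exact solution at time $1$ is $c(t_k)$. Hence $\|c^k-c(t_k)\|\le\eta$ if $\|f\|\le1$ and $n\le k\le3n$. For $g\in\Pi_{N-1}$, expand $g(t_ks)=\sum_jg_jL_j(s)$ and define
\[
E_k(g,f)=\int_0^{t_k}gf\,dt-t_k\sum_{j=1}^Ng_jc^k_j=t_k\sum_{j=1}^Ng_j\big(c_j(t_k)-c_j^k\big).
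\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Ebound}
|E_k(g,f)|\le3\eta\|g\|\qquad(\|f\|\le1,\ n\le k\le3n).
\end{equation}
For a linear scheme, $E_k$ is bilinear.

\emph{Step 2: a space of test inputs.}
For $\tau\in[1,2]$, let $\Omega_\tau\subset\Pi_K$ be the space of polynomials
\[
f(t)=\psi(t-\tau)\prod_{i=0}^a(t-\tau-ih),\qquad \psi(s)=\sum_{l=0}^{N+r}\psi_ls^l .
\]
It has dimension $N+r+1$, and $\|f\|$ is comparable to $\max_l|\psi_l|$, uniformly in $\tau$ and $h\le1$. We claim that
\begin{equation}\label{eq:coords}
\psi_0,\dots,\psi_r,\qquad \int_0^\tau t^jf(t)\,dt\quad(0\le j<N)
\end{equation}
are coordinates on $\Omega_\tau$. The map from $\psi$ to \eqref{eq:coords} is a square matrix whose entries are polynomials in $(\tau,h)$. If $\psi$ is in its kernel at $h=0$, then $f=(t-\tau)^{a+r+2}g$ for some $g\in\Pi_{N-1}$, and $\int_0^\tau(t-\tau)^{a+r+2}g^2\,dt=0$. Thus $g=0$. By compactness, the matrix is invertible for small $h$, and its inverse is uniformly bounded and uniformly Lipschitz in $\tau$.

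For $n\le m\le2n$, let $\Phi_m\in\Omega_{t_m}$ have $\psi_r=1$ and all other coordinates \eqref{eq:coords} zero. Then
\begin{equation}\label{eq:Phi}
\|\Phi_m\|\le C,\qquad\|\Phi_{m+1}-\Phi_m\|\le Ch\qquad(n\le m<2n).
\end{equation}

\emph{Step 3: local moments detect $\psi_0,\dots,\psi_r$.}
Let $\omega(u)=u(u-1)\cdots(u-a)$. Suppose $y\in\Pi_r$ and $\omega y$ is orthogonal to $\Pi_{b-1}$ on each of $[0,1],\dots,[a-1,a]$. By Lemma~\ref{lem:zeros}, $y$ has $ab>r$ zeros, so $y=0$. These orthogonality functionals therefore span the dual of $\Pi_r$. Choose $\gamma_{l,i}\in\Pi_{b-1}$ with
\[
\sum_{i=1}^a\int_{i-1}^i\gamma_{l,i}(u)\,\omega(u)\,u^k\,du=\begin{cases}1,&k=l,\\0,&k\ne l,\end{cases}\qquad 0\le k,l\le r.
\]
Put $g_{m,l,i}(t)=h^{b-1}\gamma_{l,i}((t-t_m)/h)$, which lies in $\Pi_{N-1}$ because $b\le N$. As a polynomial in $t-t_m$, it has bounded coefficients that do not depend on $m$. Hence
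\begin{equation}\label{eq:g}
\|g_{m,l,i}\|\le C,\qquad\|g_{m+1,l,i}-g_{m,l,i}\|\le Ch .
\end{equation}
For $f\in\Omega_{t_m}$ and $0\le l\le r$, the substitution $t=t_m+hu$ gives
\begin{equation}\label{eq:detect}
\sum_{i=1}^a\int_{t_{m+i-1}}^{t_{m+i}}g_{m,l,i}\,f\,dt=h^{a+b+1}\big(\psi_lh^l+\cO(h^{r+1}\|f\|)\big).
\end{equation}

\emph{Step 4: an input that the scheme misses.}
Fix $n\le m<2n$. The state $x^m$ is a continuous map from the unit sphere of $\Omega_{t_m}$ to $\R^{N+r}$. By the Borsuk--Ulam theorem, there is $f_m\in\Omega_{t_m}$ with $\|f_m\|=1$ such that $f_m$ and $-f_m$ produce the same $x^m$. Both vanish at $t_m,\dots,t_{m+a}$, so they also produce the same outputs $c^m,\dots,c^{m+a}$. Consequently,
\begin{equation}\label{eq:hidden}
\int_0^{t_k}gf_m\,dt=\tfrac12\big(E_k(g,f_m)-E_k(g,-f_m)\big)\qquad(g\in\Pi_{N-1},\ m\le k\le m+a).
\end{equation}
By \eqref{eq:Ebound}, the last $N$ coordinates \eqref{eq:coords} of $f_m$ are $\cO(\eta)$, and so is the left side of \eqref{eq:detect} for $f=f_m$. The remaining coordinates thus satisfy
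\begin{equation}\label{eq:psi}
|\psi_l|\le C\big(\delta h^{r-1-l}+h^{r+1-l}\big),\qquad0\le l\le r.
\end{equation}
Since $\|f_m\|=1$, we obtain $1\le C(\delta/h+h)$. This proves (a).

\emph{Step 5: the errors accumulate.}
Now let the scheme be linear, so that the right side of \eqref{eq:hidden} is $E_k(g,f_m)$. All coordinates of $f_m$ other than $\psi_r$ are $\cO(\theta)$, where by \eqref{eq:psi} we may take $\theta=\delta+h^2$. When $r=0$, only the last $N$ coordinates are involved, and we may take $\theta=\eta$.

We can assume that $\delta$ is below a small constant, since otherwise (b) and (c) hold. Then $|\psi_r|\ge1/C$. After dividing $f_m$ by $\psi_r$, we have $\|f_m-\Phi_m\|\le C\theta$. Equations \eqref{eq:detect} with $l=r$, \eqref{eq:hidden} and \eqref{eq:Ebound} give
\[
h^{p+1}(1+\cO(h))=\sum_{i=1}^a\big(E_{m+i}-E_{m+i-1}\big)(g_{m,r,i},\Phi_m)+\cO(\eta\theta).
\]
Sum over $n\le m<2n$. For each $i$, the sum on the right rearranges into two boundary terms of size $\cO(\eta)$ and $n-1$ differences
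\[
E_{m+i}(g_{m,r,i},\Phi_m)-E_{m+i}(g_{m+1,r,i},\Phi_{m+1}).
\]
Each difference is $\cO(h\eta)$ by bilinearity, \eqref{eq:Ebound}, \eqref{eq:Phi} and \eqref{eq:g}. Therefore $h^p\le C\eta(1+\theta/h)$, that is,
\[
1\le C\delta\,(1+\theta/h).
\]
With $\theta=\delta+h^2$, this gives $\delta\ge\kappa h^{1/2}$, which is (b). In case (c), $\theta=\delta h^2$, and it gives $\delta\ge\kappa$.

Finally, if a linear scheme had order $p+1$, applying it to $1,t,\dots,t^K$ would give $\eta=\cO(n^{-p-1})$, contrary to (b).
\end{proof}

\begin{remark}
By (c), every linear scheme with $N$ states has $\limsup_nn^2\|c^n-c(1)\|>0$ for one of the inputs $1,t,\dots,t^{N+2}$. More smoothness does not help, and neither does a better treatment of the singular first step.
\end{remark}

\begin{remark}
It matters that one recurrence serves every $n$. If $n$ is known in advance and only the last output is wanted, any quadrature rule for \eqref{eq:solution} can be accumulated in $N$ states.
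\end{remark}

\section{Construction of high-order LegS schemes}

In this section, we show that extra states can be used more efficiently than by storing samples.

\begin{theorem}[High-order schemes]\label{thm:construction}
Let $N,r,w\ge1$ be integers with $w\min\{N,w-1\}\le r$, and put $p=r+w+2$. There is a linear scheme with $N+r$ states such that
\[
\|c^n-c(1)\|\le Cn^{-p}\|f\|_{C^p[0,1]}
\]
for all $f\in C^p[0,1]$ and $n\ge p$, where $C$ depends only on $N,r,w$.
\end{theorem}

The scheme fits a polynomial of degree $r+w$ to recent samples, but stores it only modulo a $w$-dimensional subspace that cannot affect later outputs. Section~\ref{sec:filter} describes this and gives sufficient conditions for order $p$. Sections~\ref{sec:forget} and~\ref{sec:cancel} show that the conditions can be met.

Throughout the section, put
\[
q=r+w,\qquad \nu=\max\{1,\min\{N,w-1\}\},\qquad\sigma=r-\nu(w-1).
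\]
The hypothesis gives $\sigma\ge\nu$. We call $2\le w\le N$ the \emph{main case}; there $\nu=w-1<N$. Outside the main case, either $w=1$ or $\nu=N$, and some steps are unnecessary.

We measure time in steps, so the input is $\varphi(u)=f(u/n)$ and $f^m=\varphi(m)$. Let $I_m=[m-1,m]$, and define the moments
\[
\mu_{m,j}(y)=\int_{I_m}(u-m)^jy(u)\,du,\qquad j=0,1,\dots.
\]

\subsection{Polynomial filters give linear schemes}\label{sec:filter}

A \emph{gain at time $m$} is a polynomial $G_m\in\Pi_q$ such that
\begin{equation}\label{eq:gain}
G_m(m)=1,\qquad G_m(k)=0\quad(m-w\le k<m),\qquad\mu_{k,j}(G_m)=0\quad(m-w<k<m,\ j<\nu).
\end{equation}
For a sequence of gains, put $V_m=\spn\{G_{m+1},\dots,G_{m+w-1}\}$. In the main case, we call the sequence \emph{regular} if any $w-1$ consecutive gains are linearly independent modulo $\Pi_{r+1}$. Outside the main case, every sequence is called regular. If the sequence is regular and $\nu<N$, then $\Pi_q=\Pi_{r+1}\oplus V_m$, and we let $R_m$ be the projection onto $\Pi_{r+1}$ along $V_m$.

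A regular sequence defines a method as follows. Let $\pi_q\in\Pi_q$ interpolate $\varphi$ at $0,\dots,q$, and for $m>q$ run the filter
\begin{equation}\label{eq:filter}
\pi_m=\pi_{m-1}+\big(\varphi(m)-\pi_{m-1}(m)\big)G_m .
\end{equation}
Estimate the moments of the input on $I_m$ by
\[
\hat\mu_{m,j}=\begin{cases}\mu_{m,j}(\pi_m),&0\le j<\nu,\\ \mu_{m,j}(R_m\pi_m),&\nu\le j<N.\end{cases}
\]
Then define linear functionals $Q_m$ on $\Pi_{N-1}$, and the outputs, by
\begin{equation}\label{eq:Q}
Q_q(g)=\int_0^qg\pi_q\,du,\qquad Q_m(g)=Q_{m-1}(g)+\sum_{j=0}^{N-1}\frac{g^{(j)}(m)}{j!}\,\hat\mu_{m,j},\qquad c_i^m=\frac1mQ_m\big(L_i(\cdot/m)\big).
\end{equation}

\begin{lemma}\label{lem:states}
The outputs \eqref{eq:Q} for $m\ge q$ are those of a linear scheme with $N+r$ states.
\end{lemma}
\begin{proof}
Let $Z_m=\spn\{G_{m+1},\dots,G_{m+w}\}$. The values of these gains at $m+1,\dots,m+w$ form a triangular matrix with unit diagonal, so $\Pi_q/Z_m$ has dimension $r+1$. Every element of $Z_m$ vanishes at $m$, and $\pi_m(m)=f^m$. The class of $\pi_m$ modulo $Z_m$ is therefore described by $f^m$ and $r$ further linear coordinates. Let $z^m\in\R^{N+r}$ consist of these coordinates and $Q_m(1),\dots,Q_m(u^{N-1})$.

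If $\pi_{m-1}$ is changed by $y\in Z_{m-1}$, then $\pi_m$ changes by $y-y(m)G_m\in V_m\subset Z_m$. Such a change does not affect $\hat\mu_{m,j}$: for $j<\nu$ this follows from \eqref{eq:gain}, and for $j\ge\nu$ from $R_mV_m=0$. Hence $z^m$ is a linear function of $z^{m-1}$, $f^{m-1}$ and $f^m$ for $m>q$.

The vector $z^q$ is a linear combination of $f^0,\dots,f^q$ with vector coefficients. Taking $z^0,\dots,z^{q-1}$ to be its partial sums gives a recurrence of the form \eqref{eq:twosample}.
\end{proof}

The difference of two runs of \eqref{eq:filter} on the same input evolves by the maps
\[
\mathcal T_my=y-y(m)G_m,\qquad y\in\Pi_q.
\]
A finite block of consecutive gains is \emph{erasing} if the composition of its maps $\mathcal T_m$ is zero. A sequence of gains has \emph{period} $\ell$ if $G_{m+\ell}(u)=G_m(u-\ell)$ for all $m$.

Suppose a regular periodic sequence contains an erasing block. Then there is $\ell_0$ such that any $\ell_0$ consecutive gains are erasing. For $m\ge q+\ell_0$, the polynomial $\pi_m(m+\cdot)$ is a linear function of the last $\ell_0$ samples, with coefficients periodic in $m$. For such $m$, define
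\[
\alpha_m=\int_{I_m}\big(\pi_m(u)-u^{q+1}\big)\,du\qquad\text{for the input }\varphi(u)=u^{q+1}.
\]
The filter reproduces inputs in $\Pi_q$ exactly, so any monic input of degree $q+1$ gives the same error. In particular, $\alpha_m$ is periodic. In the main case, we also define the periodic sequence
\[
\beta_m=\mu_{m,\nu}(v_m),\qquad v_m=u^{r+2}-R_mu^{r+2}.
\]
Here $v_m$ is the unique monic polynomial of degree $r+2$ in $V_m$.

\begin{lemma}\label{lem:error}
Suppose a regular periodic sequence of gains contains an erasing block. If $\alpha_m$, and in the main case also $\beta_m$, sum to zero over a period, then \eqref{eq:Q} satisfies the bound of Theorem~\ref{thm:construction}.
\end{lemma}
\begin{proof}
Note that $p=q+2$. Let $\|f\|_{C^p}\le1$ and $g=L_i(\cdot/n)$. On $[0,n]$, we have $\varphi^{(k)}=\cO(n^{-k})$ for $k\le q+2$, and $g^{(j)}=\cO(n^{-j})$ for all $j$. Expanding $g$ about each $m$ gives
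\[
n\big(c_i^n-c_i(1)\big)=\int_0^qg(\pi_q-\varphi)\,du+\sum_{m=q+1}^n\sum_{j=0}^{N-1}\frac{g^{(j)}(m)}{j!}\big(\hat\mu_{m,j}-\mu_{m,j}(\varphi)\big).
\]
We must show that this is $\cO(n^{-q-1})$. The integral has this size, by the interpolation error bound.

Each difference $\hat\mu_{m,j}-\mu_{m,j}(\varphi)$ is a linear functional of the restriction of $\varphi$ to an interval of bounded length. It is bounded in the maximum norm, uniformly in $m$. It vanishes on $\Pi_q$ if $j<\nu$, and on $\Pi_{r+1}$ if $j\ge\nu$. By Taylor's theorem, the term with indices $(m,j)$ is $\cO(n^{-j-q-1})$ in the first case and $\cO(n^{-j-r-2})$ in the second.

If $\nu\le j<N$, then $j\ge w-1$. So every term is $\cO(n^{-q-1})$, which takes care of the boundedly many $m<q+\ell_0$. Moreover, every term is $\cO(n^{-q-2})$, except those with $j=0$ and, in the main case, $j=\nu$. Up to $\cO(n^{-q-2})$, these exceptions equal
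\[
\alpha_m\,\frac{g(m)\,\varphi^{(q+1)}(m)}{(q+1)!}\qquad\text{and}\qquad-\beta_m\,\frac{g^{(\nu)}(m)\,\varphi^{(r+2)}(m)}{\nu!\,(r+2)!}.
\]
Both fractions are $\cO(n^{-q-1})$ and change by $\cO(n^{-q-2})$ from $m$ to $m+1$. The partial sums of $\alpha_m$ and $\beta_m$ are bounded, so summation by parts finishes the proof.
\end{proof}

\subsection{Erasing blocks exist}\label{sec:forget}

We begin with two explicit gains. Let $\varpi(u)=(u+1)\cdots(u+w)$, and let $F$ and $G$ be the multiples of
\begin{equation}\label{eq:rodrigues}
\frac{d^\nu}{du^\nu}\big[\varpi^{\nu+1}\big]\qquad\text{and}\qquad\frac{d^\nu}{du^\nu}\big[(u+1)^\sigma\varpi^{\nu+1}\big],
\end{equation}
respectively, with $F(0)=G(0)=1$. This normalization is possible because both polynomials have positive coefficients. They vanish at $-1,\dots,-w$, and integration by parts gives the moment conditions in \eqref{eq:gain}. Thus $F$ and $G$ are gains at time $0$, with
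\[
\deg G=q,\qquad\deg F=q-\sigma.
\]
We call $G(\cdot-m)$ the \emph{standard} gain at time $m$. The standard sequence is regular, since the finite differences of $G$ of orders $0,\dots,w-2$ have degrees $q,\dots,r+2$.

\begin{lemma}\label{lem:interp}
For each integer $m$, there is exactly one polynomial in $\Pi_q$ with prescribed values at $m-w,\dots,m$, prescribed first $\nu$ moments on each $I_k$ with $m-w<k<m$, and prescribed first $\sigma$ moments on $I_m$.
\end{lemma}
\begin{proof}
There are $w+1+\nu(w-1)+\sigma=q+1$ conditions. If all the data vanish, Lemma~\ref{lem:zeros} gives $q+1$ distinct zeros.
\end{proof}

\begin{lemma}\label{lem:erase}
There is an erasing block $W$ that forms a regular sequence when extended by standard gains on both sides.
\end{lemma}
\begin{proof}
We show that any given $y\in\Pi_q$ is sent to zero by some block that starts with $w+1$ standard gains and has the stated regularity. This suffices. Indeed, applying it to a nonzero element of the range of the composition built so far lowers the rank, and the initial standard gains preserve regularity when blocks are joined.

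Apply $w+1$ standard gains to $y$. By \eqref{eq:gain}, the result vanishes at the last $w+1$ nodes. If it is zero, we are done. Otherwise, further standard gains leave it unchanged for as long as it vanishes at the next node, which can happen only finitely often. After shifting time, we may therefore start from a polynomial $y_0$ with
\[
y_0(-w)=\dots=y_0(0)=0,\qquad y_0(1)\ne0.
\]

We prescribe the trajectory first and recover the gains from it. For $k\le0$, let $\xi_k\in\R^\sigma$ list the first $\sigma$ moments of $y_0$ on $I_k$. Let $\xi=(\xi_1,\dots,\xi_{2w})$ be free, and put $\xi_k=0$ for $k>2w$. For $1\le m\le3w$, Lemma~\ref{lem:interp} gives a polynomial $y_m$ that vanishes at $m-w,\dots,m$, has moments $\xi_m$ on $I_m$, and has the first $\nu$ entries of $\xi_k$ as its first moments on $I_k$ for $m-w<k<m$. Each $y_m$ is an affine function of $\xi$, and $y_{3w}=0$.

The difference $U_m=y_{m-1}-y_m$ satisfies the homogeneous conditions in \eqref{eq:gain}, and $U_m(m)=y_{m-1}(m)$. If this value is nonzero, then $G_m=U_m/y_{m-1}(m)$ is a gain with $\mathcal T_my_{m-1}=y_m$. It remains to choose $\xi$ so that all these values are nonzero and regularity holds. These are finitely many polynomial nonvanishing conditions, so it is enough to satisfy each one separately.

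\emph{The values $y_{m-1}(m)$.}
For $m=1$, the value is nonzero by construction. For $m\ge2$, let $k=\min\{m-1,2w\}$, and vary only the highest moment prescribed for $y_{m-1}$ on $I_k$. The resulting change in $y_{m-1}$ is nonzero and has $q$ zeros in $[m-1-w,m-1]$, by Lemma~\ref{lem:zeros}. It cannot also vanish at $m$. So $y_{m-1}(m)$ is a nonconstant function of $\xi$.

\emph{Regularity in the main case.}
Here $\Pi_q/\Pi_{r+1}$ has dimension $\nu=w-1$. The polynomial $U_m$ depends only on $\xi_{m-w},\dots,\xi_m$. If $m\le2w$, a nonzero change in the last $\nu$ entries of $\xi_m$ changes $U_m$ by a nonzero polynomial with at least $q+1-\nu=r+2$ zeros. This change is not in $\Pi_{r+1}$, so these $\nu$ entries can give $U_m$ any class modulo $\Pi_{r+1}$. If $m>w$, the same holds for the first $\nu$ entries of $\xi_{m-w}$, which enter $U_m$ only through $y_{m-1}$.

Working forward, we can thus prescribe the classes of $U_1,\dots,U_{2w}$ freely. Working backward, we can instead prescribe those of $U_{w+1},\dots,U_{3w}$. A window of $w-1$ consecutive times meets $\{1,\dots,3w\}$ inside one of these two ranges. Its remaining gains are consecutive standard gains, which are independent modulo $\Pi_{r+1}$. Their classes can be completed to a basis, so the determinant of this window is not identically zero in $\xi$.
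\end{proof}

\subsection{The leading errors can be cancelled}\label{sec:cancel}

To make $\beta_m$ sum to zero, we need one nonvanishing statement.

\begin{lemma}\label{lem:sum}
In the main case, $\sum_{i=0}^{w-2}(-1)^i\binom{w-2}{i}\mu_{-1-i,\nu}(F)\ne0$.
\end{lemma}
\begin{proof}
Use \eqref{eq:rodrigues}, integrate by parts $\nu=w-1$ times, and substitute $u=-1-x$. The sum becomes a nonzero multiple of
\[
S=\sum_{i=0}^{w-2}(-1)^i\binom{w-2}{i}J_i,\qquad J_i=\int_i^{i+1}X(x)^w\,dx,\qquad X(x)=x(x-1)\cdots(x-w+1).
\]
If $w$ is odd, the $J_i$ alternate in sign, so all terms of $S$ have the same sign. If $w=2$, then $S=J_0>0$.

Let $w\ge4$ be even, so that $J_i=J_{w-2-i}>0$. For noninteger $x\in(0,w-1)$, we have $|X(x+1)/X(x)|=(x+1)/(w-1-x)$. Hence $J_0>J_1>\dots>J_{w/2-1}$ and $J_1<(2/(w-2))^wJ_0$. Keeping the two end terms and all negative terms gives
\[
S\ge2J_0-2^{w-3}J_1>\Big(2-2^{w-3}\big(\tfrac2{w-2}\big)^w\Big)J_0\ge0.\qedhere
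\]
\end{proof}

We can now assemble the scheme.

\begin{proof}[Proof of Theorem~\ref{thm:construction}]
By Lemma~\ref{lem:states}, it suffices to find gains as in Lemma~\ref{lem:error}. We build the period from \emph{cells} of the form
\[
k_1\text{ standard gains},\qquad\text{one free gain},\qquad k_2\text{ standard gains},\qquad W,
\]
where $W$ is the block of Lemma~\ref{lem:erase} and $k_1,k_2\ge w$ are the same in every cell. The free gain is a translate of a gain $\tilde G$ at time $0$.

Every cell is preceded by an erasing block. So for the input $u^{q+1}$, the filter error at the start of every cell is the same up to translation. The sum of $\alpha_m$ over a cell is therefore a function $\mathcal A(\tilde G)$ of its own free gain. This function is affine and is defined for all gains, regardless of regularity. Since $k_1,k_2\ge w$, regularity can be checked cell by cell, and in the main case the sum of $\beta_m$ over a regular cell is a function $\mathcal B(\tilde G)$.

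\emph{Step 1: adjusting $\mathcal A$.}
By Lemma~\ref{lem:interp}, there is $Y\in\Pi_q$ that vanishes at $-w,\dots,0$ and has the same first $\nu$ moments as the constant $1$ on each of $I_{-w+1},\dots,I_0$. Define
\[
\mathcal Sy=y(\cdot+1)-y(1)G\quad(y\in\Pi_q),\qquad H=Y-\mathcal SY .
\]
The map $\mathcal S$ is one standard step followed by a shift of the time origin. The polynomial $H$ vanishes at $-w,\dots,0$, and its first $\nu$ moments vanish on $I_{-w+1},\dots,I_{-1}$. Thus $G+\lambda H$ is a gain for every $\lambda\in\R$. Its cell is regular for all but finitely many $\lambda$, because the relevant determinants are affine in $\lambda$ and nonzero at $\lambda=0$.

By \eqref{eq:filter},
\[
\mathcal A(G+\lambda H)=\mathcal A(G)+\lambda\,\iota(k_1)\,\rho(k_2),\qquad\rho(k)=\sum_{i=0}^k\int_{-1}^0\mathcal S^iH\,du+\Lambda(\mathcal S^kH).
\]
Here $\iota(k_1)=m^{q+1}-\pi_{m-1}(m)$ at the time $m$ of the free gain, and the fixed linear functional $\Lambda$ accounts for the steps of $W$.

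If $\iota(k)=0$ for all $k\ge w$, then under standard gains $\pi_m$ would eventually be a fixed element of $\Pi_q$ agreeing with $u^{q+1}$ at infinitely many points. This is impossible, so we can fix $k_1\ge w$ with $\iota(k_1)\ne0$.

The sum defining $\rho$ telescopes, and $\int_{-1}^0Y\,du=1$. Thus $\rho(k)=1+\Lambda'(\mathcal S^kY)$ for another fixed linear functional $\Lambda'$. If $\rho(k)=0$ for all $k\ge w$, the Cayley--Hamilton theorem shows that $1$ is an eigenvalue of $\mathcal S$. But $\mathcal Sy=y$ means $y(\cdot+1)-y=y(1)G$. The left side has degree less than $q=\deg G$, so $y(1)=0$ and $y$ is constant, which gives $y=0$. We can therefore fix $k_2\ge w$ with $\rho(k_2)\ne0$.

Now $\lambda\mapsto\mathcal A(G+\lambda H)$ is affine and nonconstant. Outside the main case, a period consisting of one cell with $\mathcal A=0$ completes the proof. Assume from here on that we are in the main case.

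\emph{Step 2: adjusting $\mathcal B$.}
For $s\ne0$, consider the gain $\tilde G_s=F+s(G-F)$. Since $\deg F=q-\sigma\le r+1$, it equals $sG$ modulo $\Pi_{r+1}$, and its cell is regular. When the gains spanning $V_m$ are standard,
\[
v_m=\gamma\sum_{i=0}^{w-2}(-1)^i\binom{w-2}{i}G(\cdot-m-1-i)
\]
with a fixed constant $\gamma\ne0$. If one of them is the free gain, we replace the corresponding translate of $G$ by that of $\tilde G_s/s=G+(1/s-1)F$. The result is still monic of degree $r+2$, so it is the new $v_m$. Summing over the $w-1$ windows that contain the free gain and using Lemma~\ref{lem:sum}, we obtain
\begin{equation}\label{eq:B}
\mathcal B(\tilde G_s)=\mathcal B(G)+\gamma'(1/s-1),\qquad\gamma'\ne0.
\end{equation}

\emph{Step 3: choosing the period.}
Take six cells with free gains $G+\lambda_1H$, $G+\lambda_2H$ and $\tilde G_{s_1},\dots,\tilde G_{s_4}$, where $s_1+\dots+s_4=0$. Since $\mathcal A$ is affine, the sum of $\alpha_m$ over the period is
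\[
\mathcal A(G+\lambda_1H)+\mathcal A(G+\lambda_2H)+4\mathcal A(F).
\]
It vanishes for one value of $\lambda_1+\lambda_2$. Choose $\lambda_1,\lambda_2$ with this sum, avoiding the finitely many irregular values.

By \eqref{eq:B}, the sum of $\beta_m$ then vanishes for one value of $\sum_i1/s_i$. Every real value is available: $(1,-1,1,-1)$ gives $0$, and $(s,s,s,-3s)$ gives $8/(3s)$. The resulting periodic sequence satisfies all hypotheses of Lemma~\ref{lem:error}.
\end{proof}

\begin{remark}
These schemes retain the convergence for Riemann integrable inputs that \cite{park} proves for the standard methods. Each sample enters boundedly many $\hat\mu_{m,j}$, so $\|c^n\|\le\frac Cn\sum_{k=0}^n|f^k|$. Applying this to $f-\tilde f$ with $\tilde f$ smooth gives $\limsup_n\|c^n-c(1)\|\le C'\int_0^1|f-\tilde f|$, which can be made arbitrarily small.
\end{remark}

\section{Optimal order analysis}

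We now compare the barrier with the construction.

\begin{theorem}[Highest attainable order]\label{thm:order}
For every $N\ge1$, we have $p^*(N,0)=2$. For $r\ge1$, let
\[
w=\max\Big\{\big\lfloor r/N\big\rfloor,\ \Big\lfloor\tfrac12+\sqrt{r+\tfrac14}\Big\rfloor\Big\}.
\]
Then
\begin{equation}\label{eq:main}
r+w+2\ \le\ p^*(N,r)\ \le\ r+w+1+\min\{N,w\}.
\end{equation}
Moreover, $p^*(N,r)\le r+\lceil2\sqrt{r+1}\,\rceil$ whenever $N\ge\sqrt{r+1}$, and for every $N\ge2$,
\[
p^*(N,1)=4,\qquad p^*(N,2)=6,\qquad p^*(N,3)=7 .
\]
\end{theorem}
\begin{proof}
For $r=0$, Theorem~\ref{thm:barrier} gives the upper bound. The bilinear method attains it, since its error is $\cO(1/n^2)$ on $C^2$ inputs \cite[Theorem~3]{park}.

For $r\ge1$, the number $w$ is the largest integer with $w\min\{N,w-1\}\le r$. Theorem~\ref{thm:construction} gives the left inequality in \eqref{eq:main}. By maximality, $(w+1)\min\{N,w\}>r$, so Theorem~\ref{thm:barrier} with $a=w+1$ and $b=\min\{N,w\}$ gives the right one.

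If $N\ge\sqrt{r+1}$, let $s=\lceil2\sqrt{r+1}\,\rceil$, $a=\lceil s/2\rceil$ and $b=\lfloor s/2\rfloor$. Then $b\le N$ and $ab=\lfloor s^2/4\rfloor>r$, so $p^*(N,r)\le r+s$. For $N\ge2$ and $r=1,2,3$, this bound is $4,6,7$. In these cases $w=1,2,2$, and the lower bound agrees.
\end{proof}

\begin{remark}
By \eqref{eq:main}, the excess $p^*(N,r)-r$ lies between $w+2$ and $2w+1$, so it is $\Theta(\sqrt r+r/N)$ with absolute constants. The two sides of \eqref{eq:main} also differ by at most $N-1$, which gives $p^*(N,r)=(1+1/N)r+\cO(1)$ for fixed $N$. The transition between the two regimes occurs near $r=N^2$.
\end{remark}

\section{An explicit fourth-order scheme}

For $r=w=1$, a period of length two suffices. Take the gains
\[
G_m(u)=(u-m+1)\big(1+\tfrac12\lambda_m(u-m)\big),\qquad\lambda_m=\begin{cases}1,&m\text{ even},\\2,&m\text{ odd}.\end{cases}
\]
With $D^m=f^m-2f^{m-1}+f^{m-2}$, the filter \eqref{eq:filter} becomes
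\[
\pi_m(u)=f^m+(f^m-f^{m-1})(u-m)+\tfrac12\zeta_m(u-m)(u-m+1),\qquad
\zeta_m=\begin{cases}D^m,&m\text{ even},\\2D^m-D^{m-1},&m\text{ odd}.\end{cases}
\]
Since $R_m$ is the identity, the scheme solves \eqref{eq:legs} exactly for the piecewise quadratic input that equals $\pi_2$ on $[0,2]$ and $\pi_m$ on $I_m$ for $m>2$.

Any three consecutive gains ending at an even time are erasing. For the input $u^3$, we have $\zeta_m=6(m-1)$ for even $m$ and $\zeta_m=6m$ for odd $m$, so
\[
\alpha_m=\frac{6m-3-\zeta_m}{12}=\frac{(-1)^m}4 .
\]
By Lemmas~\ref{lem:states} and~\ref{lem:error}, the scheme has error $\cO(1/n^4)$ on $C^4$ inputs. For every $N$, it needs just one more real number of memory than the bilinear method.

\section{Conclusion}

We studied how far the convergence rates of LegS discretizations can be improved by changing the recurrence. Theorem~\ref{thm:barrier} shows that second order is the limit for linear schemes with $N$ states, and bounds what extra states or continuous nonlinear updates can add. Theorem~\ref{thm:construction} gives schemes of higher order than interpolation of stored samples. Together they show that $r\ge1$ extra states allow a linear scheme to reach order $r+\Theta(\sqrt r+r/N)$ and no more. The exact value of $p^*(N,r)$ remains open in general, including the constant in front of $\sqrt r$. The first undecided case is $r=4$ with $N\ge2$, where the value is $8$ or $9$. We have also not estimated the error constants of the general construction, which may be large.

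\begin{thebibliography}{99}

\bibitem{aw} Z.~Artstein and G.~Weiss. State nullification by memoryless output feedback. \emph{Math. Control Signals Systems}, 17:38--56, 2005.

\bibitem{borges} C.~F. Borges. On a class of Gauss-like quadrature rules. \emph{Numer. Math.}, 67:271--288, 1994.

\bibitem{dahlquist} G.~Dahlquist. Convergence and stability in the numerical integration of ordinary differential equations. \emph{Math. Scand.}, 4:33--53, 1956.

\bibitem{dhm} R.~A. DeVore, R.~Howard, and C.~Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.}, 63:469--478, 1989.

\bibitem{dg} A.~Ditkowski and S.~Gottlieb. Error inhibiting block one-step schemes for ordinary differential equations. arXiv:1701.08568, 2017.

\bibitem{dh} J.~Donelson and E.~Hansen. Cyclic composite multistep predictor-corrector methods. \emph{SIAM J. Numer. Anal.}, 8:137--157, 1971.

\bibitem{mamba} A.~Gu and T.~Dao. Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752, 2023.

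\bibitem{hippo} A.~Gu, T.~Dao, S.~Ermon, A.~Rudra, and C.~R\'e. HiPPO: Recurrent memory with optimal polynomial projections. \emph{NeurIPS}, 2020.

\bibitem{shippo} T.~Mizuguchi and B.~J. Kim. SHiPPO: Recurrent memory with transported polynomial projections. arXiv:2607.03055, 2026.

\bibitem{ns} E.~M. Nikishin and V.~N. Sorokin. \emph{Rational Approximations and Orthogonality}. American Mathematical Society, 1991.

\bibitem{nordsieck} A.~Nordsieck. On numerical integration of ordinary differential equations. \emph{Math. Comp.}, 16:22--49, 1962.

\bibitem{park} J.~R. Park, J.~J. Suh, Y.~Hong, and E.~K. Ryu. Numerical analysis of HiPPO-LegS ODE for deep state space models. arXiv:2412.08595, 2024.

\bibitem{skeel} R.~Skeel. Analysis of fixed-stepsize methods. \emph{SIAM J. Numer. Anal.}, 13:664--685, 1976.

\bibitem{song} Yuheng Song. The cost of long memory: State, context, and stability complexity in sequence models. arXiv:2610.08816, 2026.

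\bibitem{elastic} Yunchong Song, J.~Kai, L.~Lu, K.~Qiu, and Z.~Lin. Towards compressive and scalable recurrent memory. arXiv:2602.11212, 2026.

\end{thebibliography}

\end{document}
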